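# A sharp limit on the corrupted records that a grouped calibration test tolerates

Claude

*Autonomous unpublished manuscript*

**Abstract.** EDGE tests the calibration of a logistic model by projecting the residuals of $G$ risk groups onto a few shapes. Its null law under a growing partition is known when the risks are bounded away from zero and one, the linear predictor has a regular density, $G/\sqrt{\log n}\to\infty$ and every record is correct. We prove that its reference is valid for every sequence $2\le G\le n$, with unbounded or discrete covariates, under second moments and a mild tail condition. We then determine how many of the records may be wrong. Let $W$ be the summed variance of the clean members left in an extreme group after $k$ corrupted records have entered it. With frozen predictions the test keeps its asymptotic level under all corruptions of $k$ records if and only if $k/\sqrt{GW}\to0$. The same index governs the refitted test once the leverage of the corrupted records is controlled. A variance floor and a leverage screen raise the tolerance to $o(\sqrt n)$ arbitrary records at every partition, with no loss of local power, and this order is the best possible.

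## 1 Introduction

A risk model is calibrated when the probabilities it issues match the frequencies that follow. The data used to check this are seldom free of mistakes. A calibration test therefore needs a correct null distribution, and it needs to keep that distribution when a few records are wrong. For tests that group patients by fitted risk, both questions involve the number of groups.

For a fixed number of groups the first question is well understood. Hosmer and Lemeshow (1980) relied on the random-cell theory of Moore and Spruill (1975), which Pollard (1979) extended. Surjanovic, Lockhart and Loughin (2024) gave a rigorous treatment through the residual process of Stute and Zhu (2002). Ebrahim, Khattab and El-Kotory (2026) prove a fixed-$G$ limit under fourth moments and a continuous density. They also obtain normal limits for omnibus statistics with many groups and bounded covariates.

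The closest work is that of Ebrahim, Hussein and El-Kotory (2026), cited below as EHE, who introduced EDGE. Their Theorem 2 gives a weighted chi-squared limit when $G/\sqrt{\log n}\to\infty$. It requires risks bounded away from zero and one, and a linear predictor whose density is bounded above and below. A normal linear predictor is excluded, and so is a design with only discrete covariates.

Less is known about the second question, which is that of test resistance (Ylvisaker, 1977). EHE bound the change in each group's residual when one record is corrupted and the coefficients are held fixed. Ebrahim, Khattab and El-Kotory (2026) give a similar one-record bound for omnibus statistics. For several records EHE use a heuristic and simulations. They leave open both the effect of the refit and a quantity that describes how the protection depends on the partition. A later paper limits each record's contribution by normal scores and again leaves the refit open (Ebrahim, El-Kotory and Hussein, 2026).

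We treat the two questions together and obtain three results.

1. **A null law for every partition.** We remove the rate condition, the density conditions and the bound on the risks (Theorem 1). Ten groups and the default partition need only second moments, and general partitions need a mild tail condition as well. If the linear predictor has no atoms, the limit of EHE holds simultaneously over all fine partitions, so $G$ may be chosen from the data (Theorem 2).
2. **A sharp tolerance.** One index gives a necessary and sufficient condition for the level to survive $k$ corrupted records in external validation (Theorem 3). It also decides whether the statistic is stable after a refit with controlled leverage (Theorem 4).
3. **The best tolerance at no first-order cost.** Two small changes make the test tolerate $o(\sqrt n)$ arbitrary records at every partition (Corollary 2). No test can do better in order and keep its local power (Proposition 2).

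Section 2 gives the results for clean data, Section 3 those for corrupted data, and Section 4 discusses their scope. Appendix A contains the assumptions and proofs.

## 2 The test statistic

### 2.1 Grouped residuals and the basis

The records $(x_i,y_i)$, $i\le n$, are independent copies of $(x,y)$, with $x\in\mathbb R^p$ and $p$ fixed. Under the null hypothesis $\Pr(y=1\mid x)=\pi(\eta)$, where $\eta=x^\top\beta$ and $\pi=\operatorname{expit}$. Put $v=\pi(1-\pi)$. We write $\eta_i,\pi_i,v_i$ for true values and add a hat for values fitted by maximum likelihood.

The records are ranked by fitted risk, with ties broken by index, and divided into $G$ consecutive groups, $2\le G\le n$. The sizes $n_g$ depend only on $(n,G)$, differ by at most one, and satisfy
$$\sum_{g<G}|n_{g+1}-n_g|\le C_0\,n/G \tag{1}$$
for a fixed $C_0$. This concerns only the placing of the remainder when $G$ does not divide $n$. It holds for every $G$ if the larger groups are adjacent. It holds for any arrangement if $G=O(\sqrt n)$, and for the default partition of EHE, $G=\max(10,\lceil n/25\rceil)$.

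In group $g$ let $Y_g$ be the sum of $y_i-\hat\pi_i$, $V_g$ the sum of $\hat v_i$, and $\bar\pi_g$ the mean of $\hat\pi_i$. Put $r_g=Y_g/\sqrt{V_g}$ and $q_g=(g-\frac12)/G$. The basis has rows $z_g=\varphi(q_g,\bar\pi_g)$ for a Lipschitz map $\varphi:[0,1]^2\to\mathbb R^d$. Any fixed set of its columns may be centred by subtracting their mean over the groups. This covers the position bases of EHE's Theorem 2 and their default cubic basis.

Give record $i$ of group $g$ the weight $w_i=a_gz_g$, where $a_g=(GV_g/n)^{-1/2}$. The EDGE statistic is $S=T^\top M^{-1}T$, where
$$T=\frac1{\sqrt G}\sum_g z_gr_g=\frac1{\sqrt n}\sum_i w_i(y_i-\hat\pi_i),\qquad M=\frac1G\sum_g z_gz_g^\top. \tag{2}$$
The estimated covariance of $T$ is
$$\Sigma=\frac1n\sum_i\hat v_iw_iw_i^\top-KJ^{-1}K^\top,\qquad K=\frac1n\sum_i\hat v_iw_ix_i^\top,\qquad J=\frac1n\sum_i\hat v_ix_ix_i^\top. \tag{3}$$
The first term of $\Sigma$ equals $M$, so the eigenvalues $\lambda_j$ of $M^{-1}\Sigma$ lie in $[0,1]$. They are the weights of EHE. The $p$-value $\mathcal P$ is the exact upper tail of $\sum_j\lambda_j\chi^2_{1,j}$ at $S$.

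We call the test *non-degenerate* along a sequence $G_n$ if $\|M^{-1}\|$ and $1/\operatorname{tr}\Sigma$ are $O_p(1)$. This says that the basis has full rank and that the fit does not absorb all of it.

### 2.2 The null distribution

Two conditions are used, both stated in Appendix A. Condition (B1) asks for finite second moments and a design of full rank. Condition (B2) is a summability condition on the tails of $\eta$. It holds for bounded $\eta$, for log-concave densities and their finite mixtures, and for densities with power-law tails and finite variance.

**Theorem 1 (Every partition).** *Assume the null hypothesis, (B1) and (B2), and let $2\le G_n\le n$ be any sequence. Let $\zeta\sim N(0,I_d)$ be independent of the data. For every bounded Lipschitz function $\Phi$,*
$$\mathbb E\,\Phi(T,\Sigma,M)-\mathbb E\,\Phi(\Sigma^{1/2}\zeta,\Sigma,M)\to0 .$$
*If the test is non-degenerate, $\mathcal P$ converges in law to the uniform distribution on $[0,1]$. Condition (B2) is not needed if either $G_n$ or $n/G_n$ is bounded.*

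No density is assumed. Distinct covariate patterns may share a true risk, as they do when a covariate in a discrete design has coefficient zero. Their order is then decided by the estimation error, and the groups need not approach any fixed partition. The theorem shows that the reference computed from the data is correct nevertheless.

### 2.3 Choosing the partition from the data

Let $\iota_G=n^{-1}\sum_g|n_g-n/G|$ measure the imbalance of the sizes. It is zero for equal groups, at most $G/n$ in general, and $O(1/n)$ at the default partition.

Let $F_\eta$ be the distribution function of $\eta$. Put $\phi=\varphi(F_\eta(\eta),\pi(\eta))$, with the expectation subtracted in the centred coordinates, and define
$$M_0=\mathbb E\phi\phi^\top,\quad K_0=\mathbb E\sqrt v\,\phi x^\top,\quad J_0=\mathbb E\,vxx^\top,\quad \Sigma_0=M_0-K_0J_0^{-1}K_0^\top .$$

**Theorem 2 (All fine partitions at once).** *Assume the null hypothesis, (B1) and (B2), and let $F_\eta$ be continuous. Let $\mathcal G_n$ be sets of values of $G$ with $\max_{G\in\mathcal G_n}(1/G+\iota_G)\to0$. Then, uniformly over $G\in\mathcal G_n$,*
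$$T=\frac1{\sqrt n}\sum_i\Bigl(\frac{\phi_i}{\sqrt{v_i}}-K_0J_0^{-1}x_i\Bigr)(y_i-\pi_i)+o_p(1),\quad M=M_0+o_p(1),\quad\Sigma=\Sigma_0+o_p(1).$$
*If $M_0$ is invertible, then for any data-dependent choice of $G\in\mathcal G_n$ the statistic $S$ converges in law to a weighted sum of independent $\chi^2_1$ variables, whose weights are the eigenvalues of $M_0^{-1}\Sigma_0$. If also $\Sigma_0\ne0$, the smallest $p$-value over $\mathcal G_n$ is asymptotically uniform.*

Theorem 2 of EHE is the case of a single sequence of equal groups, under their stronger assumptions. Here $\mathcal G_n$ may contain every $G$ between $\log\log n$ and $n/\log\log n$, together with the default partition and $G=n$.

## 3 How many corrupted records pooling absorbs

### 3.1 The tolerance index

A *corruption* replaces a set $I$ of at most $k$ records by arbitrary ones. The set and its replacements may depend on the whole sample, and both covariates and outcomes may change. The other records are *retained*. A prime marks a quantity computed from the corrupted sample, with the groups formed anew.

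Let $W_+$ be the sum of $v_i$ over the $(n_G-k)_+$ records of highest true risk in the clean sample. Let $W_-$ be the sum over the $(n_1-k)_+$ records of lowest true risk. Define
$$W=\min(W_-,W_+),\qquad \Delta=\frac{k}{\sqrt{GW}}\in[0,\infty]. \tag{4}$$
The index increases with $k$, and $\Delta\ge k/\sqrt n$ because $GW\le n$.

The form of (4) is suggested by EHE's heuristic for the mean residual of one contaminated group. A corruption, however, also moves records across every other boundary and alters every $V_g$. The results below show that these further effects are of no larger order.

### 3.2 The exact tolerance at fixed coefficients

In external validation the predictions $\pi_i=\pi(\eta_i)\in(0,1)$ are frozen. The null hypothesis is that the pairs $(\pi_i,y_i)$ are independent and identically distributed with $\Pr(y_i=1\mid\pi_i)=\pi_i$. As in EHE, the first basis column is the constant 1, and the reference is $\chi^2_d$. A corrupted record may carry any prediction in $(0,1)$. Neither (B1) nor (B2) is assumed in this subsection.

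**Proposition 1 (Influence of $k$ records).** *Suppose that $k\le n/10$ and that at most $n/10$ of the $|\eta_i|$ exceed $H$. Under the null hypothesis, with the supremum over all corruptions,*
$$\mathbb E\bigl[\,\sup\|T'-T\|\bigm|\pi_1,\dots,\pi_n\bigr]\le C\Delta ,$$
*where $C$ depends only on $\varphi$, $C_0$ and $H$.*

For one record, bounded $\eta$ and groups of at least two, this is $O(n^{-1/2})$ at every partition. Adding up the groupwise bounds of EHE's Proposition 1 gives order $Gn^{-1/2}$, which diverges at the default partition.

**Theorem 3 (Sharp tolerance).** *Assume the null hypothesis of external validation. Let $G_n$ and $k_n$ be any sequences, with $\|M^{-1}\|=O_p(1)$. Let $\alpha_n$ be the probability that some corruption makes the test reject at level $\alpha\in(0,1)$. Then*
$$\alpha_n\to\alpha\quad\text{if and only if}\quad\Delta\to_p0 .$$
*If $\Delta\not\to_p0$, the level already fails under a corruption that neither changes nor inspects any outcome. If $\Delta\to_p\infty$, then $\alpha_n\to1$.*

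The index is easy to evaluate. We write $\asymp_p$ when a ratio and its inverse are both $O_p(1)$.

**Corollary 1 (The index and the partition).** *Let all groups have size $m=n/G$. If $k\ge m$, then $\Delta=\infty$. If $1\le k<m$, then*

*(a) $\Delta\asymp k/\sqrt{n-kG}$ when $\eta$ is bounded;*

*(b) $\displaystyle\Delta\asymp_p\frac{k}{\sqrt{n-kG}}\Bigl(\frac n{m-k}\Bigr)^{1/(2\kappa)}$ when $\Pr(\eta>t)\asymp\Pr(\eta<-t)\asymp e^{-\kappa t}$ for $t\ge0$.*

With bounded $\eta$, groups of twenty-five therefore tolerate twenty-four corrupted records in the limit and fail completely at twenty-five. With uniformly distributed risks, for which $\kappa=1$, the same groups do not tolerate even one. Ten groups tolerate exactly the sequences $k=o(\sqrt n)$ under any law of $\eta$, since then $W\asymp_p n$ for $k\le m/2$.

### 3.3 The tolerance after a refit

One sufficiently extreme record breaks the maximum-likelihood fit (Croux, Flandre and Haesbroeck, 2002), so a result for the refitted test must involve leverage. We allow two optional safeguards.

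* A *floor* $\tau=\tau_n\in[0,1]$, with $\tau_n\to0$, replaces $a_g$ by $\max(GV_g/n,\tau)^{-1/2}$ in the weights $w_i$.
* A *screen* $R=R_n\in(0,\infty]$, with $R_n\to\infty$, replaces $x_i$ by $\bar x_i=x_i\mathbf 1\{\|x_i\|\le R\}$ in the likelihood and in $K$ and $J$. Every record is still ranked and tested at the prediction given by its recorded covariates. This is a crude form of leverage downweighting (Carroll and Pederson, 1993).

The choice $\tau=0$, $R=\infty$ is EDGE as published. Define
$$\Delta_\tau=\frac{k}{\sqrt{\max(GW,n\tau)}},\qquad \ell=\frac1{\sqrt n}\sum_{i\in I}\bigl(\|\bar x_i\|+\|\bar x_i'\|\bigr).$$
Primed quantities now use the refit and the chosen safeguards. Unprimed ones belong to the published test on the clean sample.

**Theorem 4 (Refitted model).** *Assume the null hypothesis, (B1) and (B2).*

*(a) Let $\epsilon_n\to0$. Uniformly over all $G$, all $k$ and all corruptions with $\Delta_\tau+\ell\le\epsilon_n$,*
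$$\|T'-T\|+\|M'-M\|+\|\Sigma'-\Sigma\|\to_p0 .$$
*Along any sequence $G_n$ for which the clean test is non-degenerate, $\mathcal P'-\mathcal P\to_p0$ uniformly over these corruptions. Condition (B2) is not needed if either $G$ or $n/G$ is kept bounded.*

*(b) Let $\tau=0$ and $R<\infty$. Suppose that $\eta$ is not constant, and that some basis column is the constant 1 or the centred risk. For any sequences $G_n$ and $k_n$ there is $c>0$ such that, with probability tending to one, some corruption has*
$$\|T'-T\|\ge c\min(\Delta,n^{1/7}).$$
*If $\Delta\to_p\infty$, then with probability tending to one some corruption forces a rejection.*

In the setting of (b), and when $kR=o(\sqrt n)$, the vector $T$ is therefore stable under all corruptions if and only if $\Delta\to_p0$.

Part (a) covers the covariate errors simulated by EHE without any safeguard. If a covariate of $k$ randomly chosen records is multiplied by $\pm4$, then $\ell=O_p(k/\sqrt n)$. The published test then keeps its level after an ordinary refit whenever $\Delta\to_p0$.

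### 3.4 The best possible tolerance

**Corollary 2 (Protection at every partition).** *Under the assumptions of Theorem 4, let $1\le k=o(\sqrt n)$, and take $\tau=k/\sqrt n$ and $R=\tau^{-1/2}$. The conclusions of Theorem 4(a) hold uniformly over all $2\le G\le n$ and all corruptions of at most $k$ records. They also hold under every contiguous sequence of alternatives.*

The safeguarded test on corrupted data thus has the level and local power that the published test has on clean data. The next statement shows that the order $\sqrt n$ cannot be passed. It adapts the classical overlap argument of robust testing (Huber, 1965; Rieder, 1978) to errors in the covariates alone.

**Proposition 2 (No test tolerates more).** *Let $c>0$, and let $\xi(x)$ satisfy $|\xi|\le Cv$, $\mathbb E\xi=0$ and $\mathbb E|\xi|<c$. Suppose a test has power $\Pi_n$ against $\Pr(y=1\mid x)=\pi(\eta)+\xi(x)/\sqrt n$. Under the null hypothesis, a randomised corruption of the covariates of at most $c\sqrt n$ records makes it reject with probability at least $\Pi_n-o(1)$.*

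## 4 Discussion

### 4.1 What the partition decides

On clean data with a continuous linear predictor, all fine partitions give the same test to first order. They differ in their tolerance, which depends on the variance left in the two extreme groups.

EHE describe a trade-off between power at fine partitions and protection at coarse ones. Asymptotically it can be avoided. For bounded $\eta$, any $G\to\infty$ with $G=O(\sqrt n)$ has the limit of the finest partition and tolerates the same order of corruption as ten groups. For unbounded $\eta$ the floor achieves this too.

### 4.2 Limitations and further work

Apart from Proposition 1 the results are asymptotic, and we report no simulations. The index gives an order of magnitude and does not predict a false-alarm rate. At $n=1000$, for example, EHE find that five reversed records already raise the rate of the refitted default test to $0.124$. Choosing the floor and screen at such sizes needs numerical study.

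The number of covariates is fixed. The basis must be Lipschitz in the risk, which excludes the two logit-based bases of EHE when predictions approach zero or one. We do not know whether (B2) can be dropped when both $G$ and $n/G$ grow. Finally, when $\Delta$ is of order one after a refit, Theorem 4(b) shows that $T$ is unstable but does not give the resulting level.

## Appendix A Assumptions and proofs

**Assumptions.** **(B1)** $\mathbb E\|x\|^2<\infty$, and $\mathbb Exx^\top$ is positive definite.

**(B2)** For some $L>0$,
$$\sum_{j\ge1}\sqrt{p_j/h_j}<\infty,\qquad p_j=\Pr(j\le\eta<j+1),\quad h_j=\Pr(\eta\le j+2+L\mid\eta>j+2),$$
and the same holds for $-\eta$. Here $h_j=1$ if the conditioning event is null, and terms with $p_j=0$ are omitted.

Under (B1), Cauchy–Schwarz gives $\sum_j\sqrt{p_j}\le(\sum_j j^2p_j)^{1/2}(\sum_j j^{-2})^{1/2}<\infty$. So (B2) holds whenever $\inf_jh_j>0$ in both tails. This covers bounded $\eta$, the tails of Corollary 1(b), log-concave densities (whose hazard increases), and finite mixtures of these. If the density is of order $|t|^{-1-s}$ in the tails, with $s>2$, then $p_j/h_j\asymp j^{-s}$ and (B2) holds again.

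**Notation.** Put $\varepsilon_i=y_i-\pi_i$, and let $X$ denote the clean covariates. The clean order statistics are $\eta_{(t)}$, extended by $-\infty$ for $t<1$ and $+\infty$ for $t>n$. We often use $n/(2G)\le n_g\le2n/G$ and $|(\log v)'|\le1$.

For a finite sequence, $\|f\|_{BV}=\max_t\|f(t)\|+\sum_t\|f(t+1)-f(t)\|$. This norm is submultiplicative. Constants $c,C$ do not depend on $n$, $G$ or the corruption, and $C_A$ may also depend on a truncation level $A$.

Except in Proposition 1, $H$ is fixed so that $\Pr(|\eta|>H)<1/20$. With probability tending to one, at most $n/10$ of the $|\eta_i|$ then exceed $H$. Suprema are read in outer probability, singular matrices take Moore–Penrose inverses, and statistics are set to zero if the fit does not exist.

**Standard results.** Let $\mathcal D$ consist of the initial segments of the clean sample when it is ordered by $(x_i^\top b,i)$, for any $b\in\mathbb R^p$. Each has the form
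$$\{i:x_i^\top b<s\}\cup\bigl(\{i:x_i^\top b\le s\}\cap\{i\le t\}\bigr),$$
so the VC dimension of $\mathcal D$ is bounded in terms of $p$.

Let $\mathcal F$ be the set of vectors $\sum_{D\in\mathcal D}c_D\mathbf 1_D$ with $\sum|c_D|\le1$. By summation by parts, a real function $f$ of the rank in any such order belongs to $\|f\|_{BV}\mathcal F$. For any index set $\mathcal S$ determined by $X$,
$$\mathbb E\Bigl[\sup_{D\in\mathcal D}\Bigl|\sum_{i\in D\cap\mathcal S}\varepsilon_i\Bigr|\Bigm|X\Bigr]\le C\Bigl(\sum_{i\in\mathcal S}v_i\Bigr)^{1/2}. \tag{A.1}$$
Also,
$$\mathbb E\Bigl[\sup\Bigl\{\Bigl|n^{-1/2}\sum_if_i\varepsilon_i\Bigr|:f\in\mathcal F,\ n^{-1}\sum_if_i^2\le\sigma^2\Bigr\}\Bigm|X\Bigr]\le\omega(\sigma), \tag{A.2}$$
where $\omega$ depends only on $p$ and $\omega(0+)=0$. Both follow from Dudley's entropy bound and the covering bounds for VC classes and their convex hulls (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorems 2.6.7 and 2.6.9). The first uses symmetrisation and the second Hoeffding's inequality.

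We also use the fact that weak convergence to a non-singular normal law is uniform over convex sets (Ranga Rao, 1962).

Four familiar devices appear below: the convexity argument of Hjort and Pollard (1993), summation of maximal inequalities over shells, Le Cam's discretisation of an estimator, and the asymptotic independence of an efficient estimator from a residual statistic (Pierce, 1982).

### A.1 Deterministic bounds

Call a group *upper* if all its ranks exceed $n/5$, and *lower* otherwise. The ranks of a lower group are at most $0.7n$, because $n_g\le(n+1)/2$.

**Lemma 1.** *(i) In any sample, with any floor, $\|(z_g\min(a_g,A))_g\|_{BV}\le CA$ for all $A>0$.*

*(ii) In any sample, with $g(i)$ the group of record $i$,*
$$\frac1n\sum_i\hat v_ia_{g(i)}^2\mathbf 1\{a_{g(i)}>A\}\le\theta_A:=\frac{\#\{g:a_g>A\}}G\le\frac4n\#\{i:\hat v_i<4/A^2\}.$$

*(iii) Suppose that $k\le n/10$, that at most $n/10$ of the $|\eta_i|$ exceed $H$, and that the fitted linear predictor of each retained record is within $1/4$ of $\eta_i$. Then the fitted predictors of the corrupted sample are at least $-H-1$ in upper groups and at most $H+1$ in lower groups. Moreover $V_g'\ge cW$ for every $g$, and hence $kn^{-1/2}\max_ga_g'\le C\Delta_\tau$.*

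*(iv) If two rankings $(t_i)$ and $(\tilde t_i)$ disagree on $N$ pairs, then $\sum_i\|f(t_i)-f(\tilde t_i)\|\le2\sqrt N\,\|f\|_{BV}$.*

*Proof.* (i) The sequences $q_g$ and $\bar\pi_g$ are monotone, so $\|z\|_{BV}\le C$. The mean variance $\bar v_g=V_g/n_g$ is nondecreasing over groups whose predictors are all nonpositive. It is nonincreasing over groups whose predictors are all nonnegative. At most one group is of neither kind. So $\min(\bar v_g^{-1/2},2A)$ has norm at most $CA$.

By (1), the sequence $c_g=(Gn_g/n)^{-1/2}\in[2^{-1/2},2^{1/2}]$ has norm at most $C$. The claim follows from
$$\min(a_g,A)=\min\{c_g\min(\bar v_g^{-1/2},2A),\,A,\,\tau^{-1/2}\}.$$

(ii) The first inequality follows from $V_ga_g^2\le n/G$. If $a_g>A$, then $\bar v_g<2/A^2$. At least $n_g/2\ge n/(4G)$ members of the group then have $\hat v_i<4/A^2$.

(iii) At most $n/5$ fitted predictors lie outside $[-H-1,H+1]$, which gives the first claim.

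At least $t$ of the lowest $t+k$ clean records are retained. So the fitted predictor of rank $t$ is at most $\eta_{(t+k)}+1/4$. In an upper group the variance at rank $t$ is therefore at least $c\{1-\pi(\eta_{(t+k)})\}$. This bound is nonincreasing in $t$, and its mean over the ranks of group $G$ is at least $cW_+/n_G$. Hence $V_g'\ge cW_+n_g/n_G\ge cW_+/2$. Lower groups are symmetric.

(iv) Suppose $s$ records have $t_i\le t<\tilde t_i$. Then $s$ others have $\tilde t_i\le t<t_i$, and all $s^2$ pairs between the two sets are discordant. So at most $2\sqrt N$ records cross the increment $f(t+1)-f(t)$. Sum over $t$. ∎

### A.2 A uniform approximation

Fix $\epsilon_n\to0$. Call a choice of $G$, $k$ and a corruption *admissible* if $\Delta_\tau+\ell\le\epsilon_n$. This implies $k\le\epsilon_n\sqrt n$.

Let $z_g^\circ,a_g^\circ,M^\circ$ be computed from the clean sample at the true $\beta$, without a floor. For a rank $t$ in group $g$ put $f(t)=z_g^\circ\min(a_g^\circ,A)$. Let $t_i(u)$ be the rank of clean record $i$ under the coefficients $\beta+u/\sqrt n$, and put $f_i(u)=f(t_i(u))$. Define
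$$J_n=\frac1n\sum_iv_ix_ix_i^\top,\qquad u^*=J_n^{-1}\frac1{\sqrt n}\sum_ix_i\varepsilon_i,\qquad K(u)=\frac1n\sum_iv_if_i(u)x_i^\top,$$
$$\psi_i(u)=f_i(u)-K(u)J_n^{-1}x_i,\qquad T^\circ(u)=\frac1{\sqrt n}\sum_i\psi_i(u)\varepsilon_i,\qquad\Sigma^\circ(u)=\frac1n\sum_iv_i\psi_i(u)\psi_i(u)^\top.$$
Divide $\mathbb R^p$ into cubes of side $\gamma$, and let $\bar u$ be the centre of the cube containing $u^*$.

Under (B1), almost surely $J_n\to J_0$ and $\max_i\|x_i\|/\sqrt n\to0$. By Lindeberg's theorem the conditional law of $u^*$ given $X$ therefore converges almost surely to $N(0,J_0^{-1})$.

Call a quantity *negligible* if, for every $\epsilon>0$,
$$\lim_{A\to\infty}\limsup_{\gamma\to0}\limsup_{n\to\infty}\Pr\Bigl(\sup_{\text{admissible}}\|\cdot\|>\epsilon\Bigr)=0 .$$

**Lemma 2.** *Under the null hypothesis, (B1) and (B2), the differences $T'-T^\circ(\bar u)$, $\Sigma'-\Sigma^\circ(\bar u)$ and $M'-M^\circ$ are negligible. Condition (B2) is not needed if either $G$ or $n/G$ is kept bounded.*

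*Proof.* All $o_p$ and $O_p$ terms are uniform over admissible choices.

**Step 1: the fit.** Let $\Lambda(u)$ be the screened log-likelihood of the corrupted sample at $\beta+u/\sqrt n$, minus its value at $\beta$. Each summand is 1-Lipschitz in the linear predictor. So $\Lambda(u)$ differs from its clean screened counterpart by at most $\ell\|u\|$.

Since $\mathbb E\|x-\bar x\|^2\to0$, screening changes the normalised clean score and information by $o_p(1)$. Taylor's theorem then gives
$$\Lambda(u)=u^\top J_nu^*-\tfrac12u^\top J_nu+o_p(1)$$
uniformly on compact sets. By concavity, with probability tending to one a maximiser $b'=\beta+u'/\sqrt n$ exists, and $u'=u^*+o_p(1)$.

It follows that $\delta=\max_i|x_i^\top(b'-\beta)|=o_p(1)$, where the maximum is over the clean covariates. For these covariates,
$$e^{-\delta}\le\frac{v(x_i^\top b')}{v_i}\le e^\delta,\qquad\pi(x_i^\top b')-\pi_i=n^{-1/2}v_ix_i^\top u'\,\{1+O(\delta)\}. \tag{A.3}$$
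Replacing the records in $I$ changes the normalised information by at most $\ell^2$, so $J'=J_n+o_p(1)$.

From now on we work on the event that $\delta\le1/4$ and Lemma 1(iii) applies. By Lemma 1(ii), $\theta_A'\le4\Pr(v<8/A^2)+o_p(1)$, which is negligible.

**Step 2: an envelope for the weights.** We treat upper groups. Lower groups are handled in the same way with $-\eta$.

Define the shells $\mathcal S_0=\{i:\eta_i<1\}$ and $\mathcal S_j=\{i:j\le\eta_i<j+1\}$ for $j\ge1$. Put $p_0=\Pr(\eta<1)$ and define $h_0$ as in (B2). Enlarging $L$ can only increase each $h_j$, so we may assume $h_0>0$. Let
$$N_j=\#\{i:\eta_i>j+2\},\qquad N_j^*=\#\{i:j+2<\eta_i\le j+2+L\},\qquad\rho_j=\frac{1+N_j}{1+N_j^*}.$$
We claim that, with at most $2k$ exceptions in all, a retained record of $\mathcal S_j$ that lies in an upper group $g$ has
$$a_g'\le A_j:=C(\rho_je^j)^{1/2}. \tag{A.4}$$
The right side depends only on $X$.

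Let $\mathcal B$ be the set of retained members of $g$. Order all $n$ clean records under $b'$, and let $\mathcal B^*$ be the interval spanned by $\mathcal B$ in that order. Put
$$k_g=(n_g-|\mathcal B|)+|\mathcal B^*\setminus\mathcal B|.$$
The intervals of different groups are disjoint, so $\sum_gk_g\le2k$.

For $i\in\mathcal B\cap\mathcal S_j$, let $s$ and $s^*$ count the members of $\mathcal B$ and of $\mathcal B^*$ with $\eta\le j+3+L$. Then
$$|\mathcal B^*|\le\rho_js^* .$$
This is trivial if $\mathcal B^*$ has no member above $j+3+L$. If it has one, then because $\delta\le1/4$, all the records counted by $N_j^*$ lie between $i$ and that member. In that case $s^*\ge1+N_j^*$ and $|\mathcal B^*|-s^*\le N_j-N_j^*$, which gives the inequality.

Call $i$ *exceptional* if $s<k_g$. The count $s$ includes every member of $\mathcal B$ with $\eta\le\eta_i$, so group $g$ has at most $k_g$ exceptional records.

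If $i$ is not exceptional, then $s^*\le2s$ and $n_g\le|\mathcal B^*|+k_g\le3\rho_js$. The $s$ members counted have fitted predictors in $[-H-1,\,j+4+L]$. Hence $V_g'\ge cse^{-j}\ge cn_ge^{-j}/(3\rho_j)$, which proves (A.4).

Given $N_j$ and $|\mathcal S_j|$, the count $N_j^*$ is binomial with parameters $N_j$ and $h_j$. Such a variable satisfies $\mathbb E(1+N_j^*)^{-1}\le\{(1+N_j)h_j\}^{-1}$. Therefore, for every $j$ with $p_j>0$,
$$\mathbb E\rho_j\le1/h_j,\qquad\mathbb E\bigl[\rho_j|\mathcal S_j|\bigr]\le np_j/h_j. \tag{A.5}$$

Two cases are simpler. If $n/G$ is bounded, the record's own variance gives (A.4) with $\rho_j=1$. If $G$ is bounded, then $W\ge cn$ with probability tending to one, and Lemma 1(iii) gives the same. In both cases we put $\rho_j=h_j=1$, and $\sum_j\sqrt{p_j/h_j}$ is finite by (B1).

**Step 3: removing the large weights.** Split the weight of a record in group $g$ as
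$$w_i'=z_g'\min(a_g',A)+\tilde w_i,\qquad\tilde w_i=z_g'(a_g'-A)_+ .$$
By Lemma 1(ii), dropping $\tilde w_i$ changes the first term of $\Sigma'$ by at most $C\theta_A'$. By Cauchy–Schwarz it changes $K'$ by at most $C(\theta_A'\operatorname{tr}J')^{1/2}$, and $\|K'\|\le C(\operatorname{tr}J')^{1/2}$. So the change in $\Sigma'$ is negligible.

The change in $T'$ is $n^{-1/2}\sum_i\tilde w_i(y_i'-\hat\pi_i')$. By Lemma 1(iii), any $O(k)$ of its terms contribute $O(\epsilon_n)$. We may therefore omit the corrupted and the exceptional records. In the remaining terms, (A.3) and Cauchy–Schwarz allow us to replace $\hat\pi_i'$ by $\pi_i$ at a cost of
$$C\|u'\|\Bigl(\theta_A'\,n^{-1}\sum_i\|x_i\|^2\Bigr)^{1/2},$$
which is negligible.

Consider what is left of the upper groups. By (A.4), a remaining record of $\mathcal S_j$ in group $g$ has weight
$$\vartheta_j(g)=\mathbf 1\{g\text{ upper}\}\,z_g'\{\min(a_g',A_j)-A\}_+ .$$
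Lemma 1(i) gives $\|\vartheta_j\|_{BV}\le CA_j\mathbf 1\{A_j>A\}$.

Now restore the exceptional records and the clean originals of the records in $I$, using the same formula for their weights. An original is assigned to the group of the nearest retained record before it in the order under $b'$, or to group 1 if there is none. This costs $O(\epsilon_n)$, and the group label is now monotone along the order of the clean sample. Summation by parts bounds the norm of the resulting sum by
$$C\sum_{j\ge0}A_jQ_j\mathbf 1\{A_j>A\},\qquad Q_j=\sup_{D\in\mathcal D}\Bigl|n^{-1/2}\sum_{i\in D\cap\mathcal S_j}\varepsilon_i\Bigr|. \tag{A.6}$$
This bound involves neither $G$ nor the corruption.

On $\mathcal S_j$ we have $v_i\le e^{-j}$. By (A.1), Jensen's inequality and (A.5),
$$\mathbb E[A_jQ_j]\le C\,\mathbb E\bigl(\rho_j|\mathcal S_j|/n\bigr)^{1/2}\le C\sqrt{p_j/h_j}.$$
So the terms of (A.6) with $j>j_0$ have small total expectation for large $j_0$, uniformly in $n$. For each of the finitely many other shells with $p_j>0$, we have $\Pr(A_j>A)\le Ce^j/(h_jA^2)$. Hence (A.6) is negligible.

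**Step 4: the bounded weights.** Fix $A$, and take $n$ so large that $\tau\le A^{-2}$. For a rank $t$ in group $g$ let $f'(t)=z_g'\min(a_g',A)$. Here $\min(a_g',A)=\max(GV_g'/n,A^{-2})^{-1/2}$, which is a Lipschitz function of $GV_g'/n$.

Sorting is a contraction in $\ell^1$. So the sorted fitted risks of the corrupted sample differ from the sorted true risks by at most $\delta+k/n$ on average. Consequently
$$n^{-1}\sum_t\|f'(t)-f(t)\|+\|M'-M^\circ\|\le C_A(\delta+k/n). \tag{A.7}$$

Put $\tilde f_i=f'(t_i(u'))$ for every clean record. The rank of a retained record in the corrupted sample is within $k$ of $t_i(u')$, so at most $2k$ records cross any one increment of $f'$. The truncated weights of the retained records therefore differ from the $\tilde f_i$ by at most $2k\|f'\|_{BV}=o(\sqrt n)$ in total. With (A.3), the truncated $T'$ equals
$$n^{-1/2}\sum_i\tilde f_i\varepsilon_i-\Bigl(n^{-1}\sum_iv_i\tilde f_ix_i^\top\Bigr)u^*+o_p(1). \tag{A.8}$$
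Similarly, using $\ell\le\epsilon_n$ and $\mathbb E\|x-\bar x\|\to0$, the truncated $K'$ equals $n^{-1}\sum_iv_i\tilde f_ix_i^\top+o_p(1)$. The truncated first term of $\Sigma'$ equals $n^{-1}\sum_iv_i\tilde f_i\tilde f_i^\top+o_p(1)$.

It remains to replace $\tilde f_i$ by $f_i(\bar u)$. Two records with equal covariates never change order. If two others are ordered differently at $u'$ and $\bar u$, the hyperplane
$$\{u:(x_i-x_j)^\top(\beta+u/\sqrt n)=0\}$$
meets the segment between these points. With probability tending to one, that segment lies within $\gamma\sqrt p$ of $u^*$.

Let $n^2\Gamma$ be the number of pairs whose hyperplane passes this close to $u^*$. The hyperplanes depend only on $X$, and the conditional normal approximation to $u^*$ is uniform over slabs. Hence $\limsup_n\mathbb E\Gamma\le C\gamma$. By Lemma 1(iv) and (A.7),
$$n^{-1}\sum_i\|\tilde f_i-f_i(\bar u)\|^2\le C_A\bigl(\delta+k/n+\sqrt\Gamma\bigr).$$
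Each coordinate of $(\tilde f_i-f_i(\bar u))_i$ lies in $C_A\mathcal F$. So (A.2) makes the replacement negligible in the first term of (A.8), and Cauchy–Schwarz does so in the other sums. The resulting expressions are $T^\circ(\bar u)$ and $\Sigma^\circ(\bar u)$. ∎

### A.3 Proof of Theorem 1

Fix $A$, $\gamma$ and a cube $\mathcal C$ with centre $u$. Given $X$, the vectors $T^\circ(u)$ and $u^*$ are sums of independent terms that are uniformly $o(1)$, almost surely. They are uncorrelated, because $\sum_iv_i\psi_i(u)x_i^\top=0$.

Apply Lindeberg's theorem along subsequences on which the bounded matrices $\Sigma^\circ(u)$ and $M^\circ$ converge. This gives, almost surely,
$$\mathbb E\Bigl[\bigl\{\Phi(T^\circ(u),\Sigma^\circ(u),M^\circ)-\Phi(\Sigma^\circ(u)^{1/2}\zeta,\Sigma^\circ(u),M^\circ)\bigr\}\mathbf 1\{u^*\in\mathcal C\}\Bigm|X\Bigr]\to0 .$$
Since $u^*$ is tight, we may take expectations and sum over the cubes. This proves the first assertion for $(T^\circ(\bar u),\Sigma^\circ(\bar u),M^\circ)$. Lemma 2, with $k=0$, $\tau=0$ and $R=\infty$, transfers it to $(T,\Sigma,M)$, because the matrix square root is uniformly continuous.

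The pair $(\Sigma,M)$ is bounded. So every subsequence has a further one along which $(T,\Sigma,M)$ converges in law to $(\Sigma_\infty^{1/2}\zeta,\Sigma_\infty,M_\infty)$, with $\zeta$ independent of the two matrices. Non-degeneracy makes $M_\infty$ invertible and $\Sigma_\infty$ non-zero, almost surely. At such points the $p$-value is a continuous function of the triple. In the limit it is exactly uniform, conditionally on the matrices. ∎

### A.4 Proof of Theorem 2

Put $f_i^*=\phi_i\min(v_i^{-1/2},A)$. In the order of the true risks this sequence has $BV$ norm at most $CA$.

By the Glivenko–Cantelli theorem, $\max_t|F_\eta(\eta_{(t)})-t/n|\to0$. A rank $t$ in group $g$ has $|t/n-q_g|\le\iota_G+1/G$. Averaged over ranks, the true risk and variance differ from their group means by at most $2/G$, and $Gn_g/n$ differs from one by at most $2\iota_G$. So, uniformly over $\mathcal G_n$,
$$M^\circ\to_pM_0,\qquad n^{-1}\sum_i\|f_i(0)-f_i^*\|\to_p0 .$$

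A pair is ordered differently at $0$ and $\bar u$ only if
$$|\eta_i-\eta_j|\le2\|\bar u\|\max_l\|x_l\|/\sqrt n=o_p(1).$$
Since $\eta$ has no atoms, there are $o_p(n^2)$ such pairs. Lemma 1(iv) now gives $n^{-1}\sum_i\|f_i(\bar u)-f_i^*\|^2\to_p0$, uniformly over $\mathcal G_n$. By (A.2) and Cauchy–Schwarz we may replace $f_i(\bar u)$ by $f_i^*$ in $T^\circ(\bar u)$ and $\Sigma^\circ(\bar u)$.

The sums that remain have independent and identically distributed terms, and
$$\mathbb E\,v\|f^*-\phi/\sqrt v\|^2\le C\Pr(v<A^{-2})\to0\qquad(A\to\infty).$$
The three expansions follow from Lemma 2 and the law of large numbers.

The leading sum does not involve $G$, and it converges in law to $N(0,\Sigma_0)$. The statements about $S$ and the smallest $p$-value follow by continuity. ∎

### A.5 Proof of Proposition 1

We may assume $W>0$. Write
$$\sqrt G\,(T'-T)=\sum_g\frac{z_g'}{\sqrt{V_g'}}(Y_g'-Y_g)+\sum_g\Bigl(z_g'\sqrt{V_g/V_g'}-z_g\Bigr)r_g. \tag{A.9}$$

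*The first sum.* Suppose the first $t$ records of the clean order include $k_1$ that are replaced, and the first $t$ of the corrupted order include $k_2$ replacements. The two lists then differ in $k_1+k_2+|k_1-k_2|\le2k$ records. Each residual is at most one in absolute value, so every partial sum of $Y_g'-Y_g$ is at most $2k$ in absolute value.

By Lemma 1(i) and (iii), the sequence $z_g'/\sqrt{V_g'}$ has $BV$ norm at most $C/\sqrt W$. Summation by parts bounds the first sum by $Ck/\sqrt W$.

*The second sum.* The corrupted predictor of rank $t$ lies in $[\eta_{(t-k)},\eta_{(t+k)}]$. Let $s_t$ be the sum of the oscillations of $\pi$ and $\sqrt v$ on this interval. Each function has total variation one, and each gap between order statistics is covered at most $2k$ times. Hence $\sum_ts_t\le4k$.

Put $\sigma_g=\sum_{t\in g}s_t$. The triangle inequality in $\ell^2$ gives $|\sqrt{V_g'}-\sqrt{V_g}|\le\sigma_g$. Allowing for centring, $\|z_g'-z_g\|\le C(\sigma_g+k/G)/n_g$. Also $V_g'\ge cW$ and $n_g\ge\sqrt W$. So the second sum has norm at most
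$$CW^{-1/2}\sum_g(\sigma_g+k/G)\,|r_g| .$$
This does not depend on the corruption. Its conditional expectation is at most $Ck/\sqrt W$, because each $r_g$ has mean zero and variance one. Dividing (A.9) by $\sqrt G$ gives the result. ∎

### A.6 Proof of Theorem 3

**Step 1: a conditional limit.** Consider a corruption of at most $n^{2/3}$ records in which $I$ and the new predictions depend only on the clean predictions. Condition on the clean predictions and on the outcomes in $I$. Then
$$T'=\mu+n^{-1/2}\sum_{i\notin I}w_i'\varepsilon_i,$$
where $\mu$, the contribution of $I$, and all the weights are fixed.

Truncate $a_g'$ at $A$. By Lemma 1(ii), the part removed has variance at most $C\theta_A'\le C\Pr(v<4/A^2)+o_p(1)$. The bounded part satisfies Lindeberg's condition, and its covariance is within $C\theta_A'+C_A|I|/n$ of $M'$. As in (A.7), $M'-M=O(|I|/n)$.

Let $n\to\infty$ and then $A\to\infty$, and use $\|M^{-1}\|=O_p(1)$ and uniformity over convex sets. The conditional distribution function of $S'$ is then uniformly within $o_p(1)$ of that of a noncentral $\chi^2_d$, with noncentrality
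$$\mu^\top M'^{-1}\mu\ge\mu_1^2/M_{11}'=\mu_1^2. \tag{A.10}$$
Taking $I$ empty shows that $S$ converges in law to $\chi^2_d$.

**Step 2: sufficiency.** If $\Delta\to_p0$, then $k=o(\sqrt n)$. Proposition 1 gives $\sup\|T'-T\|\to_p0$, and $\sup\|M'-M\|=O(k/n)$. Hence $\sup|S'-S|\to_p0$ and $\alpha_n\to\alpha$.

**Step 3: necessity.** Let $k\ge1$. We describe the corruption when $W=W_+$, and use its mirror image otherwise. Put $k_0=\min(k,n_G,\lfloor n^{2/3}\rfloor)$. Let $I$ be the first $k_0$ records that lie outside the top group and have $|\eta_i|\le H$. With probability tending to one there are enough of them.

Give these records a common prediction $\pi^*$ above all the others. As $\pi^*\uparrow1$, the ratio $k_0/\sqrt{GV_G'}$ tends to:

* $\Delta$, if $k_0=k$;
* infinity, if $k_0=n_G$;
* at least $\lfloor n^{2/3}\rfloor/\sqrt n$, in the remaining case.

For large $n$ we can therefore choose $\pi^*$, from the clean predictions alone, so that
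$$\frac{k_0}{\sqrt{GV_G'}}\ge\Delta_0:=\tfrac12\min(\Delta,n^{1/7}),\qquad k_0(1-\pi^*)\le\tfrac12. \tag{A.11}$$

Let $B$ be the number of non-events in $I$. Then $\mu_1=\{k_0(1-\pi^*)-B\}/\sqrt{GV_G'}$, and so $|\mu_1|\ge B\Delta_0/(2k_0)$.

Leave the outcomes unchanged. Given the predictions, $B/k_0\in[0,1]$ has mean at least $c=\pi(-H)$. So $B/k_0\ge c/2$ with conditional probability at least $c/2$.

If $\Delta\not\to_p0$, then along a subsequence (A.10) exceeds a positive constant with probability bounded away from zero. The rejection probability of a noncentral chi-squared variable equals $\alpha$ at noncentrality zero and increases strictly. Hence $\limsup\alpha_n>\alpha$.

If $\Delta\to_p\infty$, set every outcome in $I$ to zero. Then $B=k_0$, the noncentrality tends to infinity, and $\alpha_n\to1$. ∎

### A.7 Proof of Theorem 4

*Part (a).* The approximating triple in Lemma 2 depends on neither the corruption nor the safeguards. Apply the lemma to the corrupted sample, and again with $k=0$, $\tau=0$ and $R=\infty$, and subtract. The differences do not involve $A$ or $\gamma$, so they tend to zero in probability.

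The $p$-value is uniformly continuous on compact sets on which $M$ is invertible and $\Sigma\ne0$. Together with $T=O_p(1)$, which Theorem 1 gives, this proves the claim about $\mathcal P'$.

*Part (b).* Assume $k\ge1$. Choose $k_0$ and $I$ as in Step 3 of Section A.6, using the true risks. Give these records a common covariate $x^*$ with $\|x^*\|>R$. They are screened out, so $b'$ depends on neither $x^*$ nor their outcomes.

The set $I$ depends only on $X$ and has size $o(n)$. By uniform integrability, $n^{-1}\sum_{i\in I}\|x_i\|^2\to_p0$. Omitting these records therefore changes the normalised score and information by $o_p(1)$. The argument of Step 1 in Lemma 2 gives $u'=O_p(1)$ and $\delta=o_p(1)$.

Since $\eta$ is not constant, with probability tending to one we can make $x^{*\top}b'$ arbitrarily large. The ordered predictors of the retained records move by at most $\delta$ under the refit. So the first inequality of (A.11) can again be achieved.

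Changing all the outcomes in $I$ from zero to one now alters nothing except $Y_G'$. It moves $T'$ by $z_G'k_0/\sqrt{GV_G'}$. One of these two corruptions must therefore have $\|T'-T\|\ge\|z_G'\|\Delta_0/2$.

A constant column gives $\|z_G'\|\ge1$. For the centred risk,
$$\bar\pi_G'-\frac1G\sum_g\bar\pi_g'\ \ge\ \frac12\Bigl(\bar\pi_G'-\frac1n\sum_i\hat\pi_i'\Bigr).$$
The bracket is at least the mean of the highest $\lceil n/2\rceil$ fitted risks minus the overall mean, which has a positive limit. This proves the lower bound.

Finally, $T=O_p(1)$, $S'\ge c\|T'\|^2$ and every $\lambda_j'\le1$. So $\Delta\to_p\infty$ gives $\mathcal P'\to_p0$. ∎

### A.8 Proofs of the corollaries and Proposition 2

*Corollary 1.* Put $s=m-k$. If $s\le0$, then $W=0$. If $s\ge1$ and $\eta$ is bounded, then $W\asymp s$, and $Gs=n-kG$.

For (b), write $\eta_{(n+1-t)}=F_\eta^{-1}(1-U_{(t)})$ with uniform order statistics $U_{(t)}$. The tail assumption gives $v(F_\eta^{-1}(1-u))\asymp u^{1/\kappa}$ for $0<u\le3/4$, and $U_{(s)}\le3/4$ with probability tending to one.

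Represent the $U_{(t)}$ as ratios of sums of exponential variables. The strong law then gives $U_{(t)}\asymp_pt/n$ uniformly in $t$. Hence $W_+\asymp_ps(s/n)^{1/\kappa}$, and the same holds for $W_-$. ∎

*Corollary 2.* Every corruption has $\Delta_\tau\le\sqrt\tau$ and $\ell\le2kR/\sqrt n=2\sqrt\tau$. So Theorem 4(a) applies with $\epsilon_n=3\sqrt\tau$. The suprema in that theorem are functions of the clean sample, and contiguity preserves their convergence to zero. ∎

*Proposition 2.* The null and alternative laws of one record are at total variation distance $\mathbb E|\xi|/\sqrt n$. They give $y$ the same marginal law, because $\mathbb E\xi=0$. Couple them maximally given $y$, independently for each record.

The two samples then have the same outcomes. Their covariates differ in a binomial number of records, with mean $\sqrt n\,\mathbb E|\xi|$. With probability tending to one this number is at most $c\sqrt n$. On that event, replace the null sample by the alternative one. ∎
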